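\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{GESPAR with Exact Inner Minimization\\ Can Take Exponentially Many Swaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The GESPAR algorithm of Shechtman, Beck and Eldar searches for an $s$-sparse signal of length $n$ with a given Fourier magnitude. It exchanges one support index at a time and refits the coefficients. We construct twice-oversampled data on which this search, with the unweighted objective, is exponentially long from most initial supports. The first example is noiseless, uses the support information in the autocorrelation, and assumes that each refit is a global minimization. The search recovers the signal, but only after $2^{\Omega(s)}$ swaps; in this setting no run exceeds $2^{O(s\log s)}$. The second example uses nonnegative data that need not come from a sparse signal. It needs no support information and allows each refit to return any local minimizer. For fixed even $s\ge6$ the search makes $\Omega(n^{s/4-1})$ swaps, while exhaustive search examines at most $n^{s-1}$ supports.
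\end{abstract}

\section{Introduction}

Optical and X-ray detectors record the intensity of a diffracted field and discard its phase. In one dimension the intensity rarely determines the object, and sparsity is one of the standard assumptions used to single out a solution \cite{review,BBE}.

Among the best known algorithms for this task is GESPAR, due to Shechtman, Beck and Eldar \cite{GESPAR}. Its main routine, called 2-opt, fits the data on a trial support. It then exchanges the index of the smallest coefficient for the outside index with the largest partial derivative, and repeats while the fit improves. The convergence theorem in \cite{GESPAR} concerns a single fit, computed by a damped Gauss--Newton (DGN) iteration. The number of swaps governs the running time and was studied there by simulation. In the experiment devoted to it, allowing more than $6400$ swaps brought no further recoveries.

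Subsequent theory has mainly addressed the recovery problem or other algorithms. Ranieri et al.\ \cite{Ranieri} gave uniqueness conditions for collision-free signals. Jaganathan, Oymak and Hassibi \cite{JOH} recover most signals of sparsity $O(n^{1/2-\epsilon})$ by a combinatorial method. Zhang and Zhang \cite{ZZ} study stability for periodic data, and their 2026 account of GESPAR still rests on numerical evidence. Hardness results are available for general frames \cite{Fickus} and for Fourier data with a known first entry \cite{HX}. They do not bound the length of a local search, which may simply stop early at a wrong answer. Related exchange rules appear in \cite{BE} and in orthogonal matching pursuit with replacement \cite{OMPR}, which converges quickly for linear measurements with a restricted isometry property. We know of no previous superpolynomial lower bound on the number of swaps in GESPAR.

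In this paper we prove two such bounds. Both concern the unweighted objective, at least $2n-1$ Fourier measurements, and a uniformly random initial support.
\begin{itemize}
\item Suppose that the data are noiseless, the support information of \cite{GESPAR} is used, and each fit is a global minimization. There are signals with at most $s$ nonzero entries that 2-opt recovers with probability $1-O(1/s)$, but only after $2^{\Omega(s)}$ swaps (Theorem~\ref{thm:clean}). The length may be any odd $n\ge Cs^2$, so the example persists far beyond the roughly $s^3$ measurements that sufficed in the experiments of \cite{GESPAR}.
\item Suppose that the data may be any nonnegative vector, no support information is used, and each fit returns any local minimizer. For even $s\ge6$ and $n\ge Cs^4/\delta$, there are data on which 2-opt makes at least $(\delta n/(Cs^4))^{(s-4)/4}$ swaps with probability at least $1-\delta$ (Theorem~\ref{thm:general}). The same holds when each fit is DGN, started at the all-ones vector and run to convergence.
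\end{itemize}
Here $C$ is an absolute constant. For global fits, the exponent in the first bound is optimal up to a factor $O(\log s)$. The exponent in the second is optimal up to a constant factor when $\delta$ is fixed and $n$ is at least a large power of $s$.

Examples of this kind go back to Klee and Minty \cite{KM}. They are known for the Lasso path \cite{MY}, for $k$-means \cite{Vattani}, and for swap heuristics in graph partitioning \cite{SY}. We borrow two ideas from that literature: a chain of gadgets in which each one restarts the next \cite{Vattani}, and the use of small gains to schedule a greedy rule, as in \cite{KvM}. The additional difficulty here is that noiseless data leave little freedom. The objective is determined by one sparse signal, and that signal is a perfect fit which the search could find early. We hide it behind a three-term ambiguity, similar to the one exhibited in \cite[Sec.~II-A]{GESPAR}.

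Section~\ref{sec:form} recalls the problem and the search. Section~\ref{sec:graph} builds a slow exchange process on a weighted graph. Sections~\ref{sec:clean} and~\ref{sec:general} realize this process with Fourier data. The proofs are given in the appendices.

\section{Problem Formulation}\label{sec:form}

\subsection{Fourier Measurements and Support Information}

Vectors $z\in\mathbb R^n$ are indexed by $0,\dots,n-1$, and $a_\ell(z)=\sum_i z_iz_{i+\ell}$ is the autocorrelation. Let $N\ge2n-1$, let $\hat z$ be the $N$-point DFT of $z$ after zero padding, and let the data $y$ be the DFT of a real even sequence $g$ on $\mathbb Z_N$. The data are \emph{noiseless} if $y=|\hat x|^2$, that is $g=a(x)$, for some $x$ with at most $s$ nonzero entries.

GESPAR minimizes $\sum_l(|\hat z_l|^2-y_l)^2$. By Parseval's identity this equals, up to a positive factor and an additive constant,
\begin{equation}\label{eq:f}
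f(z)=\frac14\sum_{|\ell|<n}\big(a_\ell(z)-g_\ell\big)^2 .
\end{equation}
We work with $f$, whose partial derivatives are
\begin{equation}\label{eq:grad}
\partial_jf(z)=\sum_{i+i'-l=j}z_iz_{i'}z_l-\sum_i g_{j-i}z_i .
\end{equation}

A support $S$ is \emph{admissible} if $|S|=s$ and $J_1\subseteq S\subseteq J_2$. Two choices of these sets are used in \cite{GESPAR}. With support information,
\begin{equation}\label{eq:J}
J_2=\{0\le\ell<n: g_\ell\ne0\},\qquad J_1=\{0,\max J_2\}.
\end{equation}
Without it, $J_1=\{0\}$ and $J_2=\{0,\dots,n-1\}$.

\subsection{The 2-opt Search}

An \emph{inner solver} takes a support $S$ and returns a vector supported in $S$. We call it \emph{exact} if this vector always minimizes $f$ among such vectors. The 2-opt search \cite[Alg.~2]{GESPAR} draws an admissible $S$, which we take to be uniform, and computes the corresponding $z$. It then repeats the following steps.
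\begin{enumerate}
\item Choose $i\in S\setminus J_1$ minimizing $|z_i|$, and $j\in J_2\setminus S$ maximizing $|\partial_jf(z)|$.
\item Apply the inner solver to $S'=(S\setminus\{i\})\cup\{j\}$, obtaining $z'$.
\item If $f(z')<f(z)$, replace $(S,z)$ by $(S',z')$. Otherwise return $z$.
\end{enumerate}
Our results hold however ties are broken. GESPAR calls this search repeatedly. As specified in \cite[Alg.~3]{GESPAR}, it tests its swap budget only between calls, so a long first call is carried out in full.

With an exact solver no support is visited twice. The number of swaps is then at most $\binom{n-1}{s-1}$ without support information. For noiseless data and \eqref{eq:J} we have $|J_2|\le1+\binom s2$, so the number is $2^{O(s\log s)}$ regardless of $n$.

\section{A Slow Exchange Process}\label{sec:graph}

\subsection{Exchanges on a Weighted Graph}

Let $V$ be a finite set with integer vertex weights $c_v$ and symmetric integer pair weights $W_{uv}$, where $W_{vv}=0$. An \emph{edge} is a pair of nonzero weight. For $U\subseteq V$ define the score and the potential by
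\[
\sigma_U(v)=c_v+\sum_{u\in U}W_{uv},\quad
\Phi(U)=\sum_{v\in U}c_v+\sum_{\{u,v\}\subseteq U}W_{uv}.
\]
All scores are bounded in absolute value by
\[
\Gamma=\max_v\Big(|c_v|+\sum_u|W_{uv}|\Big).
\]

Fix a capacity $k$. A step of the \emph{exchange process} adds to $U$ a vertex $v\notin U$ maximizing $\sigma_U$. If $|U|=k$, it also removes a vertex $u\in U$ minimizing $\sigma_U$. The step is \emph{improving} if $|U|<k$, or if the change in potential,
\begin{equation}\label{eq:gain}
\sigma_U(v)-\sigma_U(u)-W_{uv},
\end{equation}
is positive.

\begin{lemma}\label{lem:counter}
Let $m\ge1$, let $R\ge4$ be even, and let $k=2m+2$. There is a graph with $2Rm+2$ vertices and $\Gamma=R^{O(m)}$, with two vertices $\alpha,\beta$ and a $k$-element set $U_*$ containing them, that has the following property. Start the process at any $U\subseteq V\setminus\{\alpha,\beta\}$ with $|U|\le k$, and break ties arbitrarily. Then it reaches $U_*$ by improving steps, and takes at least $(R/2)^m$ steps to do so. For $R=4$ the graph has at most $42m-7$ edges.
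\end{lemma}

\begin{proof}
The graph is described below and analyzed in Appendix~\ref{app:counter}.
\end{proof}

\subsection{The Counter}

The graph has $m$ levels. Level $i$ consists of the vertices $(i,t)$ with $t\in\mathbb Z_{2R}$. The process will hold two consecutive vertices in each level and move them around the cycle. Put
\[
d_i=m+1-i,\quad G_i=(m+1)(2R)^i,\quad M_i=RG_i
\]
for $1\le i\le m$, and $M_0=0$. Note that $G_i>M_{i-1}+d_i$. Write $\bar t\in\{0,\dots,R-1\}$ for $t$ modulo $R$, and $[\,\cdot\,]$ for an indicator. Within level $i$ the weights are
\begin{align*}
c_t&=G_i\bar t-d_i+M_i\big([\bar t=0]-[\bar t=2]\big),\\
W_{t,t+1}&=-G_i\bar t,\\
W_{t,t+2}&=2d_i-G_i+M_{i-1}[t\text{ even}].
\end{align*}
In level $m$ we omit the term containing $M_m$ at $t=0$ and $t=2$.

Consecutive levels are joined as follows. For even $t$, let $\pi(t)=0$ if $t\equiv2\pmod4$ and $\pi(t)=R$ if $t\equiv0\pmod 4$. Join $(i+1,t)$ to $(i,\pi(t))$ with weight $-M_i$, and to $(i,\pi(t)+2)$ with weight $M_i$.

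Finally, two vertices of one level at cyclic distance at least $3$ are joined with weight $-\Lambda$, where $\Lambda$ is one more than the sum of the absolute values of all preceding weights. The effect of these choices is that each new even vertex in level $i+1$ sends level $i$ halfway around its cycle.

\subsection{Initialization}

Two more vertices bring the process to the starting position $U_0=\{(i,0),(i,1):1\le i\le m\}$. Let $B$ be four times the sum of the absolute values of all counter weights. Add $3B$ to $c_v$ for each $v\in U_0$, and set
\[
c_\alpha=2B,\quad c_\beta=-3kB,\quad W_{\alpha\beta}=(3k+5)B .
\]
Set $W_{\beta v}=3B$ for each counter vertex $v\notin U_0$. All unspecified weights are zero.

\section{Noiseless Fourier Data}\label{sec:clean}

\subsection{The Signal}

The vectors $(2,3,-2)$ and $(4,0,-1)$ have the same autocorrelation, $(-4,0,17,0,-4)$. Our signal is a small perturbation of the first, placed at the indices $0,D,2D$. As long as the search has not selected $D$, its best fit is a perturbation of the second. We choose the small entries so that the search near this wrong fit follows the exchange process, and selects $D$ only when that process reaches $U_*$.

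Take the graph of Lemma~\ref{lem:counter} with $R=4$, and let $E$ be its edge set. A set of integers is a \emph{Sidon set} if $i+i'=j+j'$ implies $\{i,i'\}=\{j,j'\}$ for its elements. Any interval of length $Cr^2$ contains a Sidon set of size $r$ \cite{ET}. Choose one of the form $\{p_v:v\in V\}\subset[P,2P)$ with $P=O(m^2)$, and put
\[
\cA_V=\{p_v:v\in V\},\qquad \cA_E=\{p_u+p_v:uv\in E\},
\]
and $\cA=\cA_V\cup\cA_E\subset[P,4P)$. Let $D\ge20P$ and $n=2D+1$.

Let $\theta_v=-1$ for $v\in U_*$ and $\theta_v=1$ otherwise. Put $K=40\Gamma$ and
\[
b_{p_v}=\tfrac{17}4\theta_v,\quad
b_{p_u+p_v}=-\tfrac{85}4\theta_u\theta_vW_{uv},\quad
b_D=\tfrac{17}3 .
\]
For a small $\eps>0$ let $\tilde b_a=b_a+\eps b'_a$. The corrections $b'_a$ are independent of $\eps$, vanish on $\cA_E$, and are fixed by \eqref{eq:tune} in Appendix~\ref{app:clean}. The nonzero entries of the signal are
\begin{equation}\label{eq:x}
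\begin{gathered}
x_0=2+\eps\tilde b_D/6,\quad x_D=3,\quad x_{2D}=-2+\eps\tilde b_D/6,\\
x_{D\pm a}=\eps\big(\tilde b_a/6\pm K\big),\qquad a\in\cA .
\end{gathered}
\end{equation}
We call the indices in $\Pi=\cA_E\cup(D+\cA)\cup(D-\cA)$ \emph{pinned}, since the search will collect them first and keep them. The sparsity parameter is
\[
s=2+|\Pi|+k=2+2|V|+3|E|+k\le144m ,
\]
and $x$ has $3+2|\cA|\le s$ nonzero entries.

\subsection{Length of the Run}

\begin{theorem}\label{thm:clean}
There is an absolute constant $C$ such that for every $m\ge2$ there is $s\le144m$ with the following property. For every odd $n\ge Cm^2$ and every $N\ge2n-1$, there is $x\in\mathbb Q^n$ with at most $s$ nonzero entries, each of $O(m)$ bits, such that for $y=|\hat x|^2$ and the sets \eqref{eq:J}:
\begin{enumerate}
\item[(a)] The vectors supported in $J_2$ that fit $y$ exactly are $\pm x$ and their mirror images.
\item[(b)] With probability at least $1-14/m$ over the initial support, 2-opt with an exact inner solver returns one of these vectors after at least $2^m$ swaps. Every earlier iterate is at distance more than $0.7\|x\|_2$ from all four.
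\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:clean}.
\end{proof}

As in the formulation of \cite{GESPAR}, $s$ is an upper bound on the sparsity. The length of the run does not depend on this slack. One may add entries $\eps^3$ at unused indices within distance less than $4P$ of $D$, until $x$ has exactly $s$ nonzero entries. This changes $g$ by $O(\eps^3)$ and leaves the analysis in Appendix~\ref{app:clean} valid until the set $U_*$ is reached. The bound of $2^m$ swaps therefore persists, although we make no claim about the output in that case.

\section{General Fourier Data}\label{sec:general}

\subsection{The Data}

The second construction places a large value at frequency zero. On the supports that the search visits, every local minimizer is then close to $\pm\one$, where $\one$ is the all-ones vector. A global solver is no longer needed. We may also take $R$ large, since the edges no longer have to be encoded by entries of a sparse signal.

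Let $s=2m+4$ and take the graph of Lemma~\ref{lem:counter}. Choose a Sidon set of $|V|+1$ points in $[n-P,n)$, where $P=\Theta(R^2m^2)$ and $n\ge10P$. Call its smallest point $q$ and the others $p_v$, $v\in V$. The set $Q=\{0,q\}\cup\{p_v:v\in V\}$ is also a Sidon set. With $A=10s\Gamma$, define an even sequence $h$ by
\begin{equation}\label{eq:h}
\begin{aligned}
h_q&=A+2\Gamma, & h_{p_v}&=A+c_v,\\
h_{p_v-q}&=8\Gamma, & h_{p_u-p_v}&=8\Gamma+W_{uv}\quad(u\ne v).
\end{aligned}
\end{equation}
Let $h$ vanish at the other nonzero lags, and let $h_0=\sum_{\ell\ne0}|h_\ell|$. For a small $\eps>0$ set
\[
g_\ell=\lambda+\eps h_\ell\quad(\ell\in\mathbb Z_N),\qquad \lambda=(2s-1)/s .
\]
The choice of $h_0$ makes the DFT $y$ of $g$ nonnegative.

\subsection{Length of the Run}

\begin{theorem}\label{thm:general}
There is an absolute constant $C$ with the following property. Let $s\ge6$ be even, $0<\delta<1$, $n\ge Cs^4/\delta$ and $N\ge2n-1$. There are data $y\ge0$, whose inverse DFT has rational entries of $O(s\log n)$ bits, on which 2-opt without support information makes at least
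\[
\Big(\frac{\delta n}{Cs^4}\Big)^{(s-4)/4}
\]
swaps, with probability at least $1-\delta$ over the initial support. This holds for every inner solver that returns a local minimizer on the given support. It also holds if the solver returns a limit point of the DGN iteration started at $\one$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

\section{Conclusion}

The convergence guarantee of \cite{GESPAR} for a single fit cannot be complemented by a polynomial worst-case bound on the number of swaps when the fits are solved to optimality. On noiseless data, a run can remain far from the signal for exponentially many swaps and still end in exact recovery. On general data, the length of a run can be a fixed power of the number of all supports.

These are worst-case examples, and they use exponentially small differences in the objective. They do not cover the random measurement weights of the implementation in \cite{GESPAR}, or DGN started at random and stopped at a fixed tolerance. Nor do they exclude that interrupting long calls and restarting is much faster. It remains open whether the noiseless worst case with exact fits is $2^{\Theta(s)}$, $2^{\Theta(s\log s)}$, or in between.

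\appendices

\section{Proof of Lemma~\ref{lem:counter}}\label{app:counter}

The bounds on $|V|$ and $\Gamma$ follow from the definitions. For $R=4$ there are at most $28m$ edges within levels, $8(m-1)$ between levels, and $6m+1$ at $\beta$.

\subsection{Reaching the Starting Position}

Call a counter vertex \emph{stray} if it lies outside $U_0$. The counter weights contribute at most $B/4$ in absolute value to any score. While $\beta\notin U$, vertices of $U_0$ have score at least $11B/4$, the vertex $\alpha$ has score $2B$, and stray vertices have score at most $B/4$. If also $\alpha\notin U$, the score of $\beta$ is at most $0$.

The process therefore adds the missing vertices of $U_0$ and then $\alpha$. If $|U|=k$ at one of these steps, then $U$ contains a stray vertex, a stray vertex is removed, and \eqref{eq:gain} is at least $2B-B/2$.

Next $\beta$ is added. Its score is $5B$ if no stray vertex remains in $U$, and $8B$ if one does. In the latter case that vertex is removed, and \eqref{eq:gain} is at least $5B-B/4$. We arrive at $U_0\cup\{\alpha,\beta\}$.

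From now on $\alpha$ and $\beta$ have scores at least $5B$, and every counter vertex has its original score plus $3B$. Thus $\alpha$ and $\beta$ stay, and it suffices to study the counter with its original weights.

\subsection{Running the Counter}

Suppose that level $i$ holds the pair $\{t_i,t_i+1\}$, for each $i$. Put $\pi_m=0$. For $i<m$ put $\pi_i=\pi(e)$, where $e$ is the even vertex held in level $i+1$. Call level $i$ \emph{moving} if $t_i\in\{\pi_i,\dots,\pi_i+R-1\}$, and \emph{settled} if $t_i=\pi_i+R$. We maintain the following invariant:
\begin{quote}
Every level is moving or settled. If $i>1$ and $t_i$ is even, then level $i-1$ is settled.
\end{quote}
It holds at $U_0$, where only level $m$ is moving.

Fix a level $i$ and write $t=t_i$. The weight of a vertex $r$ of this level, plus the contribution of level $i+1$ to its score, is
\[
\hat c_r=G_i\bar r-d_i+M_i\big([r=\pi_i+R]-[r=\pi_i+R+2]\big).
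\]
Consequently
\[
\hat c_r+W_{r,r+1}=-d_i+M_i\big([r=\pi_i+R]-[r=\pi_i+R+2]\big).
\]
Since $M_i=RG_i$, for $r\in\{\pi_i+1,\dots,\pi_i+R+2\}$ we also have
\[
\hat c_r+W_{r-1,r}=G_i-d_i-M_i[r=\pi_i+R+2].
\]

Level $i-1$ affects only the even vertices of level $i$. If $t$ is even, level $i-1$ holds $\pi_{i-1}+R$ and $\pi_{i-1}+R+1$. It then contributes $0$ to the score of $t$ and $-M_{i-1}$ to that of $t+2$. If $t$ is odd, it contributes at least $-M_{i-1}$ to the score of $t+1$. It contributes at most $0$ to that of $t-1$, because it does not hold $\pi_{i-1}+R+2$. Using $G_i>M_{i-1}+d_i$, we obtain the following scores.
\[
\begin{array}{l|cccc}
 & t-1 & t & t+1 & t+2\\\hline
\text{moving} & <0 & -d_i & >0 & d_i\\
\text{settled} & <0 & M_i-d_i & >0 & d_i-M_i
\end{array}
\]
Every other vertex of the level is joined to $t$ or $t+1$ with weight $-\Lambda$, so its score is negative.

We have $0<d_i<M_i$, and $d_i$ decreases with $i$. Hence the process acts on the lowest moving level $i$, where it replaces $t$ by $t+2$. By \eqref{eq:gain} the potential increases by $G_i-M_{i-1}[t\text{ even}]>0$.

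The invariant is preserved. Level $i$ was moving, so $t_{i+1}$ is odd if $i<m$. If $t$ was odd, then $\pi_{i-1}$ is unchanged and all lower levels remain settled. If $t$ was even, then $t_i$ becomes odd and $\pi_{i-1}$ changes by $R$. Level $i-1$ is now moving, with $t_{i-1}=\pi_{i-1}$, and the levels below it are settled.

Level $m$ makes one sweep of $R$ moves, and each sweep of a level starts $R/2$ sweeps of the level below. All levels are eventually settled, and by then level $1$ has made $R(R/2)^{m-1}$ moves. Let $U_*$ be this final set, including $\alpha$ and $\beta$. It is not visited earlier, since all steps are improving. \hfill$\Box$

\section{Proof of Theorem~\ref{thm:clean}}\label{app:clean}

In this appendix the constants in expressions $O(\eps^r)$ are at most $2^{O(m)}$, uniformly in $D$ and in the support. Indeed, all coefficients are of size $2^{O(m)}$, all sums have polynomially many nonzero terms in $m$, and the matrices we invert have eigenvalues at least $9$. Each strict comparison below has a leading coefficient bounded away from zero. We may therefore take $\eps=2^{-C'm}$ for a large absolute integer $C'$, which gives the bound on the number of bits.

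\subsection{The Autocorrelation}

Write $g=g^{(0)}+\eps g^{(1)}+\eps^2g^{(2)}+O(\eps^3)$. By \eqref{eq:x}, the nonzero values of $g^{(0)}$ and $g^{(1)}$ at nonnegative lags are
\begin{equation}\label{eq:g}
\begin{gathered}
g^{(0)}_0=17,\quad g^{(0)}_{2D}=-4,\quad g^{(1)}_D=b_D,\\
g^{(1)}_a=b_a,\quad g^{(1)}_{D\pm a}=\pm4K\qquad(a\in\cA).
\end{gathered}
\end{equation}
The correction $b'_a$, for $a\in\cA_V\cup\{D\}$, adds $b'_a$ to $g^{(2)}_{\pm a}$ and changes no other entry of $g^{(2)}$. We have $J_1=\{0,2D\}$ and
\begin{equation}\label{eq:zones}
J_2\subseteq[0,8P)\cup(D-4P,D+4P)\cup\{2D\}.
\end{equation}
By \eqref{eq:g}, $J_2$ contains $\Pi$, $\cA_V$ and $D$, and hence contains $\supp x$.

Two points of $\supp x$ at distance less than $P$ lie on the same side of $D$, and their entries have the same sign. Thus $J_2$ contains all $\binom{8m+2}2\ge32m^2$ positive differences $p_u-p_v$. The probability that the initial support contains one of $D,p_\alpha,p_\beta$ is therefore at most $3s/(32m^2)<14/m$. In proving (b) we assume that it contains none of them.

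\subsection{Uniqueness}

For $z$ supported in the right-hand side of \eqref{eq:zones}, put
\[
Z(\omega)=\sum_{|a|<4P}z_{D+a}e^{\mathrm ia\omega},
\]
and define $X$ from $x$ in the same way. Since $D\ge20P$,
\begin{equation}\label{eq:ends}
a_{2D-j}(z)=z_jz_{2D},\qquad0\le j<8P .
\end{equation}
Suppose that $z_j=0$ for $0<j<8P$. Then the values of $a(z)$ at lags near $D$ and near $0$ are, respectively, the Fourier coefficients of
\begin{gather}
(z_0+z_{2D})\Re Z+\mathrm i\,(z_0-z_{2D})\Im Z,\label{eq:mid}\\
z_0^2+z_{2D}^2+|Z|^2.\label{eq:low}
\end{gather}

Let $a(z)=a(x)$. By \eqref{eq:ends}, $z_{2D}\ne0$ and $z_j=0$ for $0<j<8P$. For $x$, neither the real nor the imaginary part of \eqref{eq:mid} vanishes identically. Hence $\Re Z=\mu\Re X$ and $\Im Z=\nu\Im X$, where
\[
\mu=\frac{x_0+x_{2D}}{z_0+z_{2D}},\qquad \nu=\frac{x_0-x_{2D}}{z_0-z_{2D}} .
\]
By \eqref{eq:low}, the function $(\mu^2-1)(\Re X)^2+(\nu^2-1)(\Im X)^2$ is constant. Let $a=\max\cA$, which lies in $\cA_E$. The coefficient at frequency $2a$ gives
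\[
\nu^2-1=(\mu^2-1)\big(b_a/(6K)\big)^2 .
\]
The coefficient at frequency $a$ then gives $(\mu^2-1)(\eps b_a+O(\eps^2))=0$. So $\mu,\nu\in\{1,-1\}$. The four choices yield $\pm x$ and their mirror images, all of which have the same support. This proves (a).

\subsection{Minimizers When $D$ Is Not Selected}

Let $S$ be admissible with $D\notin S$, and let $z$ minimize $f$ on $S$. Denote the unit vectors by $e_j$. Comparison with $4e_0-e_{2D}$ gives $f(z)=O(\eps^2)$, so $a(z)=g^{(0)}+O(\eps)$. In particular,
\[
\|z\|^2=17+O(\eps),\qquad z_0z_{2D}=-4+O(\eps).
\]
It follows that $|z_{2D}|\ge1/2$ and $|z_0-z_{2D}|\ge3$.

By \eqref{eq:ends}, $z_j=O(\eps)$ for $0<j<8P$. Thus \eqref{eq:mid} is $O(\eps)$ and \eqref{eq:low} is $17+O(\eps)$, uniformly in $\omega$. The first estimate gives $\Im Z=O(\eps)$. The function $\Re Z$ has mean $z_D=0$, so it vanishes somewhere. Evaluating \eqref{eq:low} there gives $z_0^2+z_{2D}^2=17+O(\eps)$. Therefore
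\[
(z_0+z_{2D})^2=9+O(\eps),\quad (z_0-z_{2D})^2=25+O(\eps),
\]
and \eqref{eq:mid} now gives $\Re Z=O(\eps)$ as well. Up to a global sign, which does not affect the search, $z=\rho+O(\eps)$, where $\rho$ is one of
\[
\rho^+=4e_0-e_{2D},\qquad \rho^-=e_0-4e_{2D}.
\]

Let $H$ be the Hessian of $f$ at $\rho$ for $\eps=0$. Then
\[
w^THw=\sum_{\ell=1}^{2D}(\rho_0w_\ell+\rho_{2D}w_{2D-\ell})^2+2(\rho^Tw)^2 .
\]
Thus $H\succeq9I$, and $H$ couples an index $j$ only with $2D-j$. For $j\notin\{0,D,2D\}$ we have $H_{jj}=17$ and $H_{j,2D-j}=-8$. By \eqref{eq:zones}, an index in $\cA$ is coupled with no other index in $J_2$.

Expanding \eqref{eq:grad} gives
\begin{multline}\label{eq:exp}
\nabla f(\rho+\eps w+\eps^2w')\\
=\eps(Hw-\gamma)+\eps^2\big(Hw'-\gamma'(w)\big)+O(\eps^3),
\end{multline}
where $\gamma_j=\sum_ig^{(1)}_{j-i}\rho_i$ and
\begin{multline}\label{eq:gp}
\gamma'_j(w)=\sum_ig^{(2)}_{j-i}\rho_i+\sum_ig^{(1)}_{j-i}w_i\\
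-\sum_{i+i'-l=j}\big(2\rho_iw_{i'}w_l+w_iw_{i'}\rho_l\big).
\end{multline}
The gradient at $z$ vanishes on $S$. Solving this equation one order at a time, starting from $z=\rho+O(\eps)$, we get
\[
z=\rho+\eps w+\eps^2w'+O(\eps^3).
\]
Here $w$ and $w'$ are supported in $S$, and $Hw=\gamma$ and $Hw'=\gamma'(w)$ on $S$.

Stationarity also gives $f(z)=f(\rho+\eps w)+O(\eps^4)$. Hence
\begin{equation}\label{eq:val}
f(z)=\eps^2f_2(w)+\eps^3f_3(w)+O(\eps^4)
\end{equation}
for polynomials $f_2,f_3$ with $\nabla f_2=Hw-\gamma$ and $\nabla f_3=-\gamma'(w)$. The value $f_2(0)$ is the same for $\rho^+$ and $\rho^-$.

\subsection{Collecting the Pinned Indices}

By \eqref{eq:g}, the nonzero entries of $\gamma$ on $J_2$ are
\[
\gamma_a=\rho_0b_a,\quad \gamma_{D\pm a}=\pm20K\quad(a\in\cA),\qquad \gamma_D=\pm17 .
\]
Call an index of $J_2$ \emph{blank} if it is outside $\Pi\cup\cA_V\cup\{0,D,2D\}$. The first-order terms are as follows.
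\begin{itemize}
\item We have $w_0=w_{2D}=0$. At a blank index, both $w$ and $Hw-\gamma$ vanish.
\item An index $a\in\cA$ has $w_a=\rho_0b_a/17$ if it is selected, and first-order derivative $-\rho_0b_a$ otherwise. The absolute values are at most $1$ and $17$ on $\cA_V$, and at least $5/4$ and $85/4$ on $\cA_E$.
\item If both indices $D\pm a$ are selected, then $w_{D\pm a}=\pm4K/5$. If only one is, it has $|w|=20K/17$. A missing index of this form has first-order derivative at least $180K/17$ in absolute value.
\item The first-order derivative at $D$ has absolute value $17$.
\end{itemize}

Suppose that some pinned index is missing from $S$. The search then proposes to add a pinned index. Since $S\setminus J_1$ contains unpinned indices, it proposes to remove one of those. Setting the removed coordinate to zero raises $f_2$ by at most $17/2$. Optimizing the new coordinate, which is not coupled with the removed one, lowers $f_2$ by at least $(85/4)^2/34>13$. The exact solver does at least as well, up to $O(\eps^3)$, so the swap is accepted.

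After at most $|\Pi|$ swaps we have $\Pi\subseteq S$, and still $D,p_\alpha,p_\beta\notin S$.

\subsection{Following the Exchange Process}

Let $\Pi\subseteq S$ and $D\notin S$, and put $U=\{v:p_v\in S\}$. Then $S$ contains exactly $k-|U|$ blanks. Each selected $a\in\cA$ lowers the minimum of $f_2$ by $\rho_0^2b_a^2/34$, while the indices $D\pm a$ contribute equally for $\rho^+$ and $\rho^-$. Since $S\supseteq\cA_E\neq\emptyset$, the minimizer has $\rho=\rho^+$. Thus
\[
w_{p_v}=\theta_v\chi_v,\quad w_{p_u+p_v}=-5\theta_u\theta_vW_{uv},\quad w_{D\pm a}=\pm\tfrac45K,
\]
where $\chi$ is the indicator of $U$, and all other entries of $w$ vanish. We now find how \eqref{eq:gp} depends on $\chi$, treating $\chi$ as a real vector.

Let $j=p_v$. The second sum in \eqref{eq:gp} does not involve $\chi$, because $g^{(1)}$ vanishes at lags of absolute value less than $P$. The third sum has four types of terms.
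\begin{itemize}
\item The terms $2\rho_0w_{i'}w_l$ have $i'-l=p_v$. They involve $\chi$ only when $l=p_u$ and $i'=p_u+p_v$. By the Sidon property, this $i'$ lies in $\cA$ exactly when $uv\in E$.
\item The terms $2\rho_{2D}w_{i'}w_l$ have $l-i'=2D-p_v$, and vanish.
\item The terms $w_iw_{i'}\rho_0$ have $i+i'=p_v<2P$, and vanish.
\item The terms $w_iw_{i'}\rho_{2D}$ have $i+i'=2D+p_v$. In a nonzero term both indices are near $D$, so $\chi$ is not involved.
\end{itemize}
Consequently, for a number $\kappa_v$ independent of $\chi$,
\[
\gamma'_{p_v}=\kappa_v+40\theta_v\sum_uW_{uv}\chi_u .
\]

Now let $j=D$. The second sum in \eqref{eq:gp} contains $-4Kw_{p_u}$ for each $u$. In the third sum, $w_{p_u}$ is multiplied by
\[
2(\rho_0+\rho_{2D})w_{D+p_u}+2\rho_0w_{D-p_u}=-\tfrac85K .
\]
Hence $\gamma'_D=\kappa_D-\frac{12}5K\sum_u\theta_u\chi_u$, with $\kappa_D$ independent of $\chi$.

The correction $b'_{p_v}$ adds $4b'_{p_v}$ to $\kappa_v$, and $b'_D$ adds $3b'_D$ to $\kappa_D$. Neither affects any other $\kappa$. We fix the corrections by requiring
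\begin{equation}\label{eq:tune}
\kappa_v=40\theta_vc_v,\qquad \kappa_D=\tfrac{12}5K\big(\tfrac12-k\big).
\end{equation}
They are rational numbers of $O(m)$ bits.

Note that $-\sum_{u\in U}\theta_u=k-|U\triangle U_*|$. From \eqref{eq:exp} we obtain, with errors $O(\eps^3)$,
\begin{align*}
17|z_{p_v}|&=17\eps+40\eps^2\sigma_U(v) &&(v\in U),\\
|\partial_{p_v}f(z)|&=17\eps+40\eps^2\sigma_U(v) &&(v\notin U),\\
|\partial_Df(z)|&=17\eps+96\Gamma\eps^2\big(\tfrac12-|U\triangle U_*|\big).
\end{align*}
Moreover, $\partial f_3/\partial\chi_v=-40(c_v+\sum_uW_{uv}\chi_u)$. So \eqref{eq:val} becomes
\begin{equation}\label{eq:energy}
f(z)=F_\eps-\tfrac{17}2\eps^2|U|-40\eps^3\Phi(U)+O(\eps^4),
\end{equation}
where $F_\eps$ does not depend on $S$.

Suppose that $U\ne U_*$. Scores are integers of absolute value at most $\Gamma$, and $U\ne V$. The search therefore adds $p_v$ for a vertex $v\notin U$ of largest score. It removes a blank if $|U|<k$, and otherwise $p_u$ for a vertex $u\in U$ of smallest score. This is a step of the exchange process, and by \eqref{eq:energy} it is accepted if it is improving. By Lemma~\ref{lem:counter}, the search reaches $U=U_*$ after at least $2^m$ swaps.

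At $U=U_*$ the largest derivative is at $D$. The search exchanges an index in $\cA_V$ for $D$, so the new support contains $\supp x$ and the new objective value is zero. The old value was positive by (a), so the swap is accepted. No further improvement is possible, and (a) identifies the output. Every earlier iterate has $z_D=0$, whereas $x_D=3$ and $\|x\|^2=17+O(\eps)$. Since $3/\sqrt{17}>0.7$, this completes the proof. \hfill$\Box$

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

Here the constants in expressions $O(\eps^r)$ are polynomial in $s$ and $h_0$. We may therefore take $\eps=n^{-C's}$ for a large absolute integer $C'$.

\subsection{Fits on a Sidon Support}

Let $S$ be a Sidon set of size $s$. Put $T=(h_{i-j})_{i,j\in S}$ and
\[
\tau_S(j)=\sum_{i\in S\setminus\{j\}}h_{j-i}.
\]
For $z\in\mathbb R^S$,
\begin{equation}\label{eq:sidon}
f(z)-f(0)=\tfrac12\|z\|^4-\tfrac14\sum_iz_i^4-\tfrac\lambda2(\one^Tz)^2-\tfrac\eps2z^TTz .
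\end{equation}
The second derivative in the direction $\one$ is at most $6s\|z\|^2-s(2s-1)+O(\eps)$. Since $s\ge6$, every local minimizer has $\|z\|\ge1$.

Consider next DGN started at $\one$. We use \cite[Thm.~1]{GESPAR}, which states that every limit point of DGN is stationary under two hypotheses. The measurement matrices restricted to $S$ must have a positive definite sum; here the sum is $NI$. In addition, the smallest singular value of the Jacobian of the measurement map must stay bounded away from zero along the iterates.

A null vector $v$ of the Jacobian at $z$ satisfies $z_iv_j+z_jv_i=0$ for all $i\ne j$ in $S$. This forces $v=0$ if $z$ has three nonzero entries. If $z$ has at most two, then \eqref{eq:sidon} is at least $-\lambda^2-O(\eps)>-5$. At $z=\one$ it equals $-s(2s-1)/4+O(\eps)<-5$. As DGN decreases $f$, its iterates remain in a compact set on which the Jacobian has full rank. Every limit point is thus stationary. At a stationary point \eqref{eq:sidon} is at least $-\|z\|^4/2$, so again $\|z\|\ge1$.

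It therefore suffices to study stationary points with $\|z\|\ge1$. They satisfy
\begin{equation}\label{eq:stat}
z_i\big(2\|z\|^2-z_i^2\big)=\lambda\one^Tz+\eps(Tz)_i .
\end{equation}
Multiplying by $z_i$ and summing gives $\|z\|^2\le2s$. We may assume that $\one^Tz\ge0$. The factor in parentheses lies between $\|z\|^2$ and $2\|z\|^2$. Hence, up to $O(\eps)$, the entries are nonnegative and within a factor $2$ of one another. It follows that
\[
z_i^2\le\frac{4}{s+3}\|z\|^2+O(\eps)\le\tfrac12\|z\|^2 .
\]
On this range the function $r\mapsto r(2\|z\|^2-r^2)$ has derivative at least $1/2$. By \eqref{eq:stat} the entries agree up to $O(\eps)$, and then $z=\one+O(\eps)$ because $\lambda s=2s-1$.

For $\eps=0$ the Hessian at $\one$ is $(2s-3)I+(4-\lambda)\one\one^T$. A first-order expansion gives
\begin{align*}
z_i&=\zeta_S+\eps\tau_S(i)/(2s-3)+O(\eps^2),\\
f(z)&=F_\eps-\eps\sum_{i,j\in S,\ i<j}h_{j-i}+O(\eps^2),
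\end{align*}
where $\zeta_S=1+O(\eps)$ is independent of $i$, and $F_\eps$ is independent of $S$.

For $j\notin S$, let $n_j$ count the triples in $S^3$ with $i+i'-l=j$. The Sidon property gives $n_j\le2s$. If $n_j\ge1$, then \eqref{eq:grad} gives $|\partial_jf(z)|\le2s-2+O(\eps)$. If $n_j=0$, it gives
\[
|\partial_jf(z)|=\lambda\one^Tz+\eps\tau_S(j)+O(\eps^2)=2s-1+O(\eps).
\]

Thus the search removes an index of $S\setminus\{0\}$ minimizing $\tau_S$. It adds an index maximizing $\tau_S$ among those with $n_j=0$, provided there is one. If the new support is a Sidon set, the swap is accepted whenever it increases the sum of $h$ over pairs.

\subsection{The Initial Support}

Write the initial support as $\{0\}\cup Y$. Call $Y$ \emph{good} if $Y\subset[2P,n-2P)$ and $Y\cup Q$ is a Sidon set. The first condition fails with probability $O(sP/n)$.

A violation of the second condition is an equation $i+i'=j+j'$ with disjoint sides, in which $r\ge1$ of the four terms come from $Y$. List the points of $Y$ in random order. There are $O(s^r)$ ways to choose these terms. The signed sum of the remaining terms takes $O(P)$ values if $r\le2$, $O(|Q|)$ values if $r=3$, and one value if $r=4$. Each resulting equation holds with probability at most $1/(n-s)$. Since $|Q|\ge s$ and $P=\Theta(|Q|^2)$, the set $Y$ is good except with probability at most $C_0s^4R^2/n$, for an absolute constant $C_0$.

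\subsection{The Run}

Let $Y$ be good, and suppose that $S\subseteq Y\cup Q$. Then $S$ is a Sidon set, and $n_j=0$ for every $j\in Q\setminus S$. Put $U=\{v:p_v\in S\}$ and $r=|S\cap Q|-1$.

The positive lags at which $h$ is nonzero are \emph{short}, meaning less than $P$, or \emph{long}, meaning at least $n-P$. A short lag has weight at most $9\Gamma$. No short or long lag joins $Y$ to $Q$. From \eqref{eq:h} we obtain the following values.
\begin{itemize}
\item If $p_v\notin S$, then $\tau_S(p_v)=A+8\Gamma r+\sigma_U(v)$. If $p_v\in S$, the same formula holds with $r-1$ in place of $r$. The formulas for $q$ have $2\Gamma$ in place of $\sigma_U(v)$.
\item If $j\ge P$ and $j\notin Q$, only short lags contribute, so $\tau_S(j)\le9s\Gamma<A-\Gamma$. This includes the points of $Y$.
\item If $0<j<P$, at most one short lag contributes, from the index $0$. By the Sidon property at most one long lag contributes. So $\tau_S(j)\le A+11\Gamma$. If $U=\emptyset$, no long lag contributes, because $q$ is the smallest long lag in \eqref{eq:h}.
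\end{itemize}

The first swap therefore replaces a point of $Y$ by $q$. From then on every missing $p_v$ has a larger value of $\tau_S$ than every index outside $Q$. Indeed, if $U\ne\emptyset$, then $r\ge2$ and $\tau_S(p_v)\ge A+15\Gamma$.

The remaining points of $Y$ are removed first, and each of these swaps increases the sum over pairs. The index $q$ is never removed. Once $Y$ is exhausted, $|U|=s-2=k$, and a swap changes the sum over pairs by exactly the change in $\Phi(U)$. Hence $S$ stays within $Y\cup Q$, and $U$ follows the exchange process from the empty set. By Lemma~\ref{lem:counter} there are at least $(R/2)^m$ swaps.

Finally, let $R$ be the largest even integer with $C_0s^4R^2\le\delta n$. We take $C_0$ large enough that this implies $n\ge10P$, and put $C=16C_0$. Then $R\ge4$ and $(R/2)^2\ge\delta n/(Cs^4)$. Since $m=(s-4)/2$, the theorem follows. \hfill$\Box$

\end{document}
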